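# Imitation without Identification under Temporally Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporally correlated noise in demonstrations biases behavioral cloning, and the known corrections need an instrument strong enough to identify the expert. We ask how safely one can imitate without such an instrument. Suppose that the noise is Gaussian and that the expert fails with probability $p$. We show that the minimax failure probability of an imitator is $p^{1/\gamma+o(1)}$, where $\gamma-1$ is the minimax regret of a game of forecasting the noise. The same game gives the minimax rate in the number of demonstrations. We give two algorithms, one memoryless (`ModIL`) and one that cancels noise at test time (`CancIL`). Neither needs an instrument, a simulator, or any condition on the dynamics. When each disturbance persists for an unknown number of steps, $\gamma\le4$, however large that number is.

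## 1. Introduction

Swamy et al. (2022a) observed that a learner who copies demonstrations corrupted by *temporally correlated noise* (TCN) also copies the predictable part of the noise. At test time the noise is added again. In their example, the clone of a pilot flying in wind swerves more than the pilot did. Their remedy is to identify the pilot's policy, using a past state as an instrument. The resulting guarantee is proportional to an ill-posedness coefficient $\kappa$, which grows with the persistence of the noise and can be infinite.

How much worse than the pilot can the clone be? And if the pilot's policy cannot be identified, how well can any learner do? We measure performance by the probability of a failure, such as a crash. Our answers rest on one observation: ***the price of copying the noise along with the expert is the regret of forecasting that noise at test time***.

We make three contributions.

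**1. We bound how much cloning amplifies noise.** Let $\Lambda$ be the largest eigenvalue of the noise covariance, in units of the innovation variance. Cloning the conditional *mode* of the action turns a failure probability $p$ into at most $p^{1/\Lambda-o(1)}$, and this exponent is sharp. For the noise $u_t+u_{t-1}$, we have $\Lambda\le4$. In contrast, the clone of the conditional *mean* can fail half the time when $p$ is doubly exponentially small in the horizon.

**2. We determine the minimax exponent.** For every finite family of Gaussian noise laws with common innovation covariances, we find the exact exponents in $p$ and in the sample size $n$. The lower bounds cover randomized, history-dependent learners that know the dynamics.

**3. We show that persistence has a bounded price.** For the noise $u_t+\dots+u_{t-H}$ with $H$ unknown, the exponent is at most 4. A sufficiently reliable expert can then be imitated from polynomially many demonstrations, uniformly in $H$ and even if $\kappa=\infty$.

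## 2. Related Work

**Imitation with Instruments.** Shao et al. (2025) extend the framework of Swamy et al. (2022a) to confounders that the expert sees. Their bound also scales with ill-posedness, which they show to be monotone in the duration of confounding. Zeng et al. (2025) test which past states are valid instruments. These methods aim to recover a policy, whatever its quality. Our bounds need no identification, but they are informative only for reliable experts. Theorem 5.5 shows that this restriction is necessary.

**Imitation with Ambiguous or Noisy Data.** Tennenholtz et al. (2021) and Ruan et al. (2024) study unidentified experts under other forms of confounding. Swamy et al. (2022b) and Vuorio et al. (2022) infer a hidden context at test time. Foster et al. (2024) analyze log-loss cloning in Hellinger distance. Their analysis covers a known noise law, and we reuse it in Lemma 5.4. Sriraman et al. (2026) treat corruptions that are drawn afresh at each step. Mode averaging is a familiar hazard with multimodal demonstrators (Florence et al., 2021). Our expert is deterministic, and the multimodality comes from TCN.

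**Prediction and Control.** Fitting a system jointly with a noise filter is the prediction-error method (Ljung, 1999), and loss of identifiability under feedback is classical (Anderson & Gevers, 1982). Subtracting an estimated disturbance is also standard (Chen et al., 2016). Our game is related to minimax estimation over finitely many linear models (Kjellqvist & Rantzer, 2022). To our knowledge, its role as the exact exponent of an imitation problem is new.

## 3. A Forecasting Game for Correlated Noise

Fix a horizon $T\ge2$ and an action dimension $m$, and let $N=mT$. Vectors in $\mathbb R^N$ have $T$ blocks of length $m$. A *filter* $L$ is a block lower-triangular matrix with identity diagonal blocks. It generates the noise
$$e=Lu,\qquad u\sim\mathcal N(0,I_N).$$
By Cholesky factorization, any nondegenerate centered Gaussian noise has this form after a linear change of action coordinates at each step. We write $\Lambda=\|L\|^2\ge1$.

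Let $D$ be the one-step delay, $(Du)_t=u_{t-1}$, with $u_t=0$ for $t\le0$. The noise of Swamy et al. (2022a), started from rest, has filter
$$L_H=I+D+\dots+D^H.$$
Their basic model is $H=1$, for which $\Lambda\le4$.

A *forecaster* $f$ is a sequence of Borel maps $f_t(e_{<t})\in\mathbb R^m$. Someone who knew $L$ could forecast $(I-L^{-1})e$, with error exactly $u$. The *regret* of $f$ is
$$\mathrm{Reg}=\|Lu-f(Lu)\|^2-\|u\|^2 .$$
For a family $\mathcal L$ of $K$ filters, define
$$\gamma_T=1+\inf_f\ \max_{L\in\mathcal L}\ \sup_{\|u\|\le1}\mathrm{Reg}. \tag{1}$$
Define $\gamma_{T-1}$ in the same way with the last step deleted. Taking $u=0$ and $f=0$, respectively, shows that $1\le\gamma_T\le\max_L\|L\|^2$. All proofs are in Appendix A.

**Proposition 3.1.** *(a) $\gamma_T=1$ if and only if $K=1$.*

*(b) If $\mathcal L$ is closed under $L\mapsto SLS$ for every $S=\mathrm{diag}(\pm I_m,\dots,\pm I_m)$, then $\gamma_T=\max_L\|L\|^2$.*

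For example, $e_t=u_t\pm u_{t-1}$, with an unknown sign at each step, has $\gamma_T=\|I+D\|^2=4\cos^2\frac{\pi}{2T+1}$.

## 4. Unidentified Experts in Imitation Learning

Consider a Markov decision process (MDP) with actions in $\mathbb R^m$, arbitrary transitions, and standard Borel states $s_1,\dots,s_{T+1}$ that include the time. Given the history $h_t=(s_1,a_1,\dots,s_t)$, a policy issues a command $c_t$. The action executed and recorded is
$$a_t=c_t+e_t.$$
The noise is independent of the initial state and of the transition randomness. It has the same filter in training and at test time. The expert commands $\pi_E(s_t)$.

A *failure* is an event $F$ determined by $s_{T+1}$, such as having entered an absorbing crash state. Let $R(\pi)$ be its probability under $\pi$. Throughout, $R(\pi_E)\le p$ with $p\in(0,1]$. If the reward is 1 before a crash and 0 afterwards, the value lost by $\pi$ is at most $T\,R(\pi)$.

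The *recording MDP* shows how identification can fail. Its state is $s_t=(a_1,\dots,a_{t-1})$. For each filter $L$, let
$$\pi^L(s_t)=-[(L-I)a]_t .$$
Running $\pi^L$ under the filter $L'$ gives
$$La=L'u. \tag{2}$$
When $L'=L$, this says that $a=u$. All pairs $(\pi^L,L)$ therefore produce the same distribution of demonstrations.

## 5. What Does Copying the Noise Cost?

### 5.1 From Regret to Failure

For a Borel rule $\mu(h_t)\in\mathbb R^m$, let $P_\mu$ be the law of the trajectory with $a_t=\mu(h_t)+u_t$, that is, under white noise.

**Lemma 5.1.** *Let $Q$ be the law of the trajectory with commands $c_t=\mu(h_t)-f_t(e_{<t})$ and noise $e=Lu$. Then $dQ/dP_\mu=\exp(\mathrm{Reg}/2)$. Hence, for every event $A$ and every $x$,*
$$Q(A)\le \exp(x/2)\,P_\mu(A)+\Pr(\mathrm{Reg}>x).$$

The learner thus has two separate tasks. It needs a rule that is safe under white noise, and it needs a forecaster with low regret. The second task does not involve the MDP.

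### 5.2 Without Memory: `ModIL`

> **Algorithm 1: `ModIL`**
>
> **Input:** the conditional density $k(a\mid s)$ of the recorded expert actions.
>
> **Output:** a measurable choice of $\pi_{\rm mode}(s)\in\arg\max_a k(a\mid s)$.

This is a population-level procedure. It uses no knowledge of the noise.

**Theorem 5.2.** *In every MDP and for every filter,*
$$R(\pi_{\rm mode})\le 2\big(12\Lambda(N+\ln(1/p))\big)^{N/2}\,p^{1/\Lambda}.$$
*For each filter, the exponent $1/\Lambda$ cannot be improved.*

For linear Gaussian problems, the mode is the least-squares clone, and there is a horizon-free statement.

**Proposition 5.3.** *Let $s_{t+1}=A_ts_t+B_ta_t+\xi_t$, with $s_1,\xi_1,\xi_2,\dots$ independent centered Gaussians, and let $\pi_E$ be linear. The covariance of $(s_t,a_t)$ under the time-dependent least-squares clone is at most $\Lambda$ times its covariance under the expert, in the semidefinite order.*

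Under $u_t+u_{t-1}$, cloning therefore multiplies any nonnegative quadratic running cost by at most 4.

### 5.3 With Memory: `CancIL`

Now suppose that $\pi_E$ lies in a finite class $\Pi$, that $L\in\mathcal L$, and that we have $n$ independent demonstrations $(s^i,a^i)$.

> **Algorithm 2: `CancIL`**
>
> **Input:** demonstrations, $\Pi$, $\mathcal L$, and a forecaster $f$.
>
> 1. Choose $(\hat\pi,\hat L)\in\Pi\times\mathcal L$ to minimize $\sum_i\|\hat L^{-1}(a^i-\hat\pi(s^i))\|^2$.
> 2. Set $\hat\mu(h_t)=\hat\pi(s_t)+[(I-\hat L^{-1})(a-\hat\pi(s))]_t$.
> 3. At test time, command $c_t=\hat\mu(h_t)-f_t(e_{<t})$, observe $a_t$, and record $e_t=a_t-c_t$.

Both $\hat\pi$ and $\hat L$ may be far from the truth. The algorithm uses only their combination $\hat\mu$, which predicts the recorded action.

**Lemma 5.4.** *With the expectation taken over demonstrations,*
$$\mathbb E\,P_{\hat\mu}(F)\le q:=2p+\frac{4\ln(3K|\Pi|)}{n}.$$

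Fix $\mathcal L$ and an integer $M\ge2K$, and define
$$R^*(n,p)=\sup_{\text{MDP},\ |\Pi|\le M}\ \ \inf_{\text{learner}}\ \ \sup_{(\pi_E,L,F):\ R(\pi_E)\le p}\mathbb E\,R(\text{learner}).$$
The learner knows the dynamics, $\Pi$, $\mathcal L$ and $p$. It may return any randomized, history-dependent policy. Our main result follows.

**Theorem 5.5.** *For fixed $\mathcal L$ and $M$:*

1. *$R^*(n,p)\le(p+1/n)^{1/\gamma_T-o(1)}$ as $p+1/n\to0$.*
2. *$R^*(n,p)\ge p^{1/\gamma_T+o(1)}$ as $p\to0$, uniformly in $n$.*
3. *$\lim_{p\to0}R^*(n,p)=n^{-1/\gamma_{T-1}+o(1)}$ as $n\to\infty$.*

*`CancIL` attains the upper bounds without using the dynamics.*

In particular, $R^*(n,p)=p^{1/\gamma_T+o(1)}$ whenever $n\ge1/p$. The index drops by one in part 3 because a learner has only $T-1$ steps in which to reach an unfamiliar state before its last decision.

Proposition 3.1 now has two consequences. Any uncertainty about the filter forces a nontrivial root. For families closed under sign changes, no learner has a better exponent in $p$ than the memoryless `ModIL`.

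The $o(1)$ terms above hide factors that grow quickly with $T$. A different forecaster makes the dependence polynomial for fixed $K$.

**Theorem 5.6.** *Let $W$ be any filter and let $\epsilon\in(0,1)$. Put*
$$\bar\Lambda=\Big(1+\max_{L\in\mathcal L}\|WL-I\|\Big)^2,\qquad \gamma=\frac{1+\epsilon}{1-\epsilon}\,\bar\Lambda .$$
*With a suitable exponential-weights forecaster, in every MDP,*
$$\mathbb E\,R(\texttt{CancIL})\le 3\big(T(2/\epsilon)^m\big)^{32\epsilon^{-3}\ln K}\,q^{1/\gamma}.$$

## 6. Examples

We first compare with the two standard objectives, taking $m=1$. Write $\bar\Phi$ for the standard normal upper tail. Outside linear systems, least squares has no analogue of Theorem 5.2.

**Theorem 6.1.** *Let $e_t=u_t+u_{t-1}$. There is an absolute constant $c>0$ such that, for all large $T$, some MDP with three states per step has $R(\pi_E)\le\exp(-\exp(cT))$, while the clone $\mathbb E[a_t\mid s_t]$ fails with probability at least $1/2$.*

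In the same MDP, Theorem 5.2 makes the failure probability of `ModIL` doubly exponentially small.

Instrumental methods instead minimize the projected root mean squared error (PRMSE), which is the $L^2$ norm of $\mathbb E[a_t-\pi(s_t)\mid s_{t-1}]$.

**Proposition 6.2.** *In the recording MDP, let $\mathcal L=\{I+D,I-D\}$ and $\Pi=\{\pi^L:L\in\mathcal L\}$, and consider the two instances $(\pi^L,L)$. In each, both policies have zero PRMSE. For every $r>0$ there is a failure event such that:*

- *the expert fails with probability at most $4\bar\Phi(r)$;*
- *`ModIL` fails with probability at most $4\bar\Phi(r/2)$;*
- *every learner that returns a member of $\Pi$ fails with probability at least $\bar\Phi(r/T)$ on one of the instances.*

For $r=10$ and $T=100$, these bounds are about $3\cdot10^{-23}$, $10^{-6}$ and $0.46$.

### 6.1 The Effect of Persistence on the Exponent

Longer persistence forces an instrumental method to use older states. A forecaster can instead take differences, since $(I-D)L_H=I-D^{H+1}$.

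**Theorem 6.3.** *Let $\mathcal L=\{L_0,\dots,L_{T-1}\}$, so that the persistence is completely unknown.*

*(a) We have $\frac{3+\sqrt5}{2}-O(T^{-1/2})\le\gamma_T\le4$.*

*(b) There is an absolute constant $C$ such that, for every $\delta\in(0,1)$, a suitable forecaster gives, in every MDP,*
$$\mathbb E\,R(\texttt{CancIL})\le \exp(2m)\,(2T/\delta)^{C}q+\delta .$$

If $H$ is at most a known constant, Theorem 5.6 with $W=I-D$ also gives the bound $\mathrm{poly}(T)\,q^{1/\gamma}$ for any fixed $m$ and $\gamma>4$.

## 7. Conclusion

A reliable expert can be imitated under TCN without being identified. The cost is a root of its failure probability, and a forecasting game determines which root. Our analysis is limited to Gaussian noise, and the constants in the long-horizon bounds are large. Two gaps remain. For intermediate sample sizes $1\ll n\ll1/p$, our bounds differ by at most the replacement of $\gamma_T$ with $\gamma_{T-1}$. For unknown persistence, we place the long-horizon exponent only between $2.618$ and $4$.

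## A. Proofs

We write $\phi$ for the standard normal density in the relevant dimension. We use the Chernoff bound
$$\Pr(\|u\|>r)\le\big(3\max\{1,r^2/N\}\big)^{N/2}\exp(-r^2/2). \tag{3}$$

### A.1 Proof of Proposition 3.1

(a) If $K=1$, the forecast $(I-L^{-1})e$ has zero regret. Otherwise, take $L\ne L'$ in $\mathcal L$ and let $t$ be the first block row in which they differ. Choose between them with a fair coin. Give $u_{<t}$ independent uniform coordinates $\pm N^{-1/2}$, and set $u_j=0$ for $j\ge t$.

Each step before $t$ has nonnegative expected regret, since its innovation is centered and independent of the past. Each step after $t$ has nonnegative regret. The past $e_{<t}$ does not depend on the coin, so step $t$ has expected regret at least $\frac14\mathbb E\|[(L-L')u]_t\|^2$. This is positive and does not depend on $f$.

(b) Let $L$ have maximal norm, and let $u^*$ be a unit vector for which $e^*=Lu^*$ has norm $\|L\|$. Against any $f$, choose the signs in $e_t=\pm e_t^*$ sequentially so that $\langle e_t,f_t\rangle\le0$. Then $e=(SLS)(Su^*)$ is admissible in (1), and $\|e-f(e)\|^2\ge\|L\|^2$. This matches the bound for $f=0$. ∎

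### A.2 Proof of Lemma 5.1

The trajectory determines, causally, $w_t=a_t-\mu(h_t)$, then $e_t=w_t+f_t(e_{<t})$, and then $u=L^{-1}e$. Under $Q$, the action $a_t$ is a function of $h_t$ plus the independent innovation $u_t$, so its conditional density is $\phi(u_t)$. Under $P_\mu$, its conditional density is $\phi(w_t)$. The transition kernels agree. Hence
$$\frac{dQ}{dP_\mu}=\prod_t\frac{\phi(u_t)}{\phi(w_t)}=\exp(\mathrm{Reg}/2).$$
For the inequality, split $A$ according to whether $\mathrm{Reg}\le x$. ∎

### A.3 Proof of Theorem 5.2

*Step 1: a lower bound on $k$.* Under the expert, $u_t$ is independent of $(s_t,a_t-u_t)$. So $k(\cdot\mid s)$ is a mixture of translates of $\phi$. It is smooth, it vanishes at infinity, and $\ln k(a\mid s)+\|a\|^2/2$ is convex in $a$. The tangent inequality at the mode, where $\nabla\ln k=0$, gives
$$k(\pi_{\rm mode}(s)+w\mid s)\ge \exp(-\|w\|^2/2)\max_a k(a\mid s).$$
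Let $v(s)=\frac1m\mathbb E[\|e_t\|^2\mid s_t=s]$ under the expert. The entropy of $k(\cdot\mid s)$ is at least $-\ln\max_a k(a\mid s)$ and at most the entropy of $\mathcal N(0,v(s)I_m)$. Thus $\max_a k(a\mid s)\ge\phi(0)(3v(s))^{-m/2}$, and
$$k(\pi_{\rm mode}(s)+w\mid s)\ge(3v(s))^{-m/2}\phi(w). \tag{4}$$

*Step 2: safety under white noise.* Let $P_k$ be the law of the Markov chain that executes $a_t\sim k(\cdot\mid s_t)$. By induction on $t$, it has the same state and state-action marginals as the expert (Derman & Strauch, 1966). In particular, $p':=P_k(F)\le p$.

Put $\mu=\pi_{\rm mode}$ and $\bar v=\frac1T\sum_t v(s_t)$. By (4) and the AM–GM inequality,
$$dP_\mu/dP_k\le(3\bar v)^{N/2}.$$
Each coordinate of $e$ is a centered normal with variance at most $\Lambda$. Jensen's inequality and the equality of marginals give $\mathbb E_k\exp(\bar v/(4\Lambda))\le\sqrt2$.

The function $y\mapsto(N/2+\ln y)^{N/2}$ is increasing and concave on $[1,\infty)$. If $p'>0$, Jensen's inequality conditional on $F$ yields
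$$\mathbb E_k\Big[\Big(\frac{\bar v}{4\Lambda}\Big)^{N/2}\,\Big|\,F\Big]\le\Big(\frac N2+\ln\frac{\sqrt2}{p'}\Big)^{N/2}\le\Big(N+\ln\frac1{p'}\Big)^{N/2}.$$
Since $y(N+\ln(1/y))^{N/2}$ increases on $(0,1]$, we obtain
$$P_\mu(F)\le Ap,\qquad A=\big(12\Lambda(N+\ln(1/p))\big)^{N/2}.$$
If $p'=0$, then $P_\mu(F)=0$ and the same bound holds.

*Step 3: correlated noise.* The zero forecaster has $\mathrm{Reg}\le(\Lambda-1)\|u\|^2$. Apply Lemma 5.1 with $x=(\Lambda-1)r^2$ and $r^2=(2/\Lambda)\ln(1/p)$. By Step 2 and (3), each of the two terms is at most $Ap^{1/\Lambda}$.

*Sharpness.* In the recording MDP with expert $\pi^L$, we have $\pi_{\rm mode}=0$. Let $F=\{\|a\|>r\}$. As $r\to\infty$, the expert fails with probability $\exp(-(1+o(1))r^2/2)$. The clone fails with probability $\Pr(\|Lu\|>r)\ge2\bar\Phi(r/\sqrt\Lambda)$. ∎

### A.4 Proof of Proposition 5.3

By joint Gaussianity, $k(\cdot\mid s_t)=\mathcal N(G_ts_t,C_t)$, where $G_t$ is the least-squares gain. Since $u_t$ is independent of $(s_t,a_t-u_t)$, we have $C_t\succeq I$. Under $P_k$, the actions are $a_t=G_ts_t+\zeta_t$ with independent $\zeta_t\sim\mathcal N(0,C_t)$. The pair $(s_t,a_t)$ is then a linear function of $(s_1,\xi,\zeta)$, and it has the expert's covariance.

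Under the clone, $(s_t,a_t)$ is the same linear function of $(s_1,\xi,e)$. The claim follows from $\Lambda\ge1$ and $\mathrm{Cov}(e)\preceq\Lambda I\preceq\Lambda\,\mathrm{Cov}(\zeta)$. ∎

### A.5 Proof of Lemma 5.4

Let $P$ be the law of a demonstration, and let $d^2(P',P)=\int(\sqrt{dP'}-\sqrt{dP})^2$. Since $a-\hat\mu=\hat L^{-1}(a-\hat\pi(s))$, the law $\hat P=P_{\hat\mu}$ is that of $\hat\pi$ under $\hat L$. Step 1 of `CancIL` is therefore maximum likelihood.

By Markov's inequality for the square root of the likelihood ratio, a candidate at distance $d$ is selected with probability at most $(1-d^2/2)^n$. Hence $\Pr(d^2(\hat P,P)>y)\le K|\Pi|\exp(-ny/2)$. Integrating the minimum of this bound and 1 gives
$$\mathbb E\,d^2(\hat P,P)\le 2\ln(3K|\Pi|)/n. \tag{5}$$
Finally, $\hat P(F)\le2P(F)+2d^2(\hat P,P)$. ∎

### A.6 Proof of Theorem 5.5: Upper Bounds

*Part 1.* Fix $\gamma>\gamma_T$ and a forecaster $f$ whose regret on the unit ball is at most $\gamma-1$ for every $L\in\mathcal L$. The rescaled forecaster $rf(e/r)$ has regret at most $(\gamma-1)r^2$ when $\|u\|\le r$. Lemmas 5.1 and 5.4 give
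$$\mathbb E R\le q\exp((\gamma-1)r^2/2)+\Pr(\|u\|>r).$$
With $r^2=(2/\gamma)\ln(1/q)$, this is at most $q^{1/\gamma-o(1)}$ by (3). Now let $\gamma\downarrow\gamma_T$.

*Part 3.* Fix $\gamma>\gamma_{T-1}$. Use the corresponding rescaled forecaster for the first $T-1$ steps, with $r^2=(2/\gamma)\ln n$, and set $f_T=0$. Write $P=P_\mu$, where $\mu$ is the rule that Step 2 of `CancIL` builds from the true pair. Define
$$\Delta_t=\hat\mu(h_t)-\mu(h_t),\qquad B_t=\{\|\Delta_t\|>1\},\qquad B=\bigcup_tB_t.$$
The two conditional laws of $a_t$ have Hellinger affinity $\exp(-\|\Delta_t\|^2/8)$. Data processing to $(h_t,a_t)$ therefore gives
$$d^2(\hat P,P)\ge(1-\exp(-1/8))\,\hat P(B_t).$$
By (5), $\mathbb E\hat P(B)=O(1/n)$. The event $B$ depends only on $h_T$, so Lemma 5.1 for the first $T-1$ steps gives $\mathbb E\,Q(B)\le n^{-1/\gamma+o(1)}$.

With $w_t=a_t-\mu(h_t)$,
$$(d\hat P/dP)^2=\exp\Big(\sum_t\big(2\langle\Delta_t,w_t\rangle-2\|\Delta_t\|^2\big)\Big)\exp\Big(\sum_t\|\Delta_t\|^2\Big).$$
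The first factor has mean 1 under $P$, and the second is at most $\exp(T)$ outside $B$. By Cauchy–Schwarz, $\hat P(F\setminus B)\le\sqrt{p\exp(T)}$. Lemma 5.1 now gives
$$Q(F\setminus B)\le\exp(x/2)\sqrt{p\exp(T)}+\max_L\Pr(\mathrm{Reg}>x).$$
The last term depends on neither the MDP nor $p$. Let $p\to0$ and then $x\to\infty$. Only the bound on $\mathbb E\,Q(B)$ remains, and $\gamma>\gamma_{T-1}$ was arbitrary. ∎

### A.7 Proof of Theorem 5.5: Lower Bounds

Put $\nu(e)=\min_L\|L^{-1}e\|^2$ and $\Gamma(e,y)=\|e-y\|^2-\nu(e)$. Then (1) reads
$$\gamma_T-1=\inf_f\sup_{\nu(e)\le1}\Gamma(e,f(e)).$$
We first show that every forecaster has large regret on a set of substantial volume.

**Lemma A.1.** *For each $\epsilon>0$ there is $c>0$ such that, for every forecaster $f$, the set*
$$\{e:\ \nu(e)\le1+2\epsilon,\ \ \Gamma(e,f(e))\ge\gamma_T-1-3\epsilon\}$$
*has volume at least $c$.*

*Proof.* Choose a closed cube $C\subset\mathbb R^m$ with $\{\nu\le1\}\subset C^T$. Partition $C$ into equal cubical cells. Make them so small that $\nu$ and $\Gamma$ change by at most $\epsilon$ when all blocks of their arguments move within their cells.

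Consider the following finite game. At each step, one player names a cell center $y_t$, and then nature names a cell center $g_t$. Nature wins if $\nu(g)\le1+\epsilon$ and $\Gamma(g,y)\ge\gamma_T-1-2\epsilon$.

Suppose that the first player had a winning strategy. Feeding it the centers of the cells containing the $e_t$ would give a forecaster with $\Gamma(e,f(e))\le\gamma_T-1-\epsilon$ on $\{\nu\le1\}$, a contradiction. Finite games of perfect information are determined, so nature has a winning strategy.

Given $f$, let $\bar f_t$ be the projection of $f_t$ onto $C$, and let $y_t$ be the center of its cell. Consider all $e$ such that, at every step, $e_t$ lies in the cell of nature's reply. By Fubini's theorem, this set has volume $(\text{cell volume})^T$. On it, $\nu(e)\le1+2\epsilon$ and
$$\Gamma(e,f(e))\ge\Gamma(e,\bar f(e))\ge\gamma_T-1-3\epsilon.\qquad∎$$

Define $\psi_\rho(a)=\min\{1,\exp((\|a\|^2-\rho^2)/2)\}$. Splitting at $\|u\|=\rho$ and using (3), we find that, as $\rho\to\infty$,
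$$\mathbb E\,\psi_\rho(u)=O\big(\rho^N\exp(-\rho^2/2)\big). \tag{6}$$
Every filter has determinant 1. So for every forecaster $f$,
$$\frac1K\sum_L\mathbb E\,\psi_\rho(Lu-f(Lu))\ge\frac{\phi(0)}K\int\exp\Big(-\tfrac12\max\{\nu(e),\ \rho^2-\Gamma(e,f(e))\}\Big)\,de.$$
Set $r^2=\rho^2/\gamma_T$ and apply Lemma A.1 to $f(re)/r$. The maximum is at most $(1+3\epsilon)r^2$ on a set of volume at least $cr^N$. Since $\epsilon$ is arbitrary,
$$\inf_f\frac1K\sum_L\mathbb E\,\psi_\rho(Lu-f(Lu))\ge\exp\Big(-(1+o(1))\frac{\rho^2}{2\gamma_T}\Big). \tag{7}$$

*Part 2.* Take the recording MDP and the instances $(\pi^L,L)$. Let the last transition raise a flag with probability $\psi_\rho(a)$, and let failure mean being flagged. By (6), some $\rho^2=(2+o(1))\ln(1/p)$ makes every expert fail with probability at most $p$.

The law of the demonstrations does not depend on $L$. Condition on them and on all of the learner's randomness. By induction on $t$, its commands have the form $c_t=-f_t(e_{<t})$, for a forecaster $f$ that does not depend on $L$. Thus $a=e-f(e)$, and (7) proves the claim.

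*Part 3.* Use the same construction for the first $T-1$ steps, with the flag appearing in $s_T$. Choose $\rho^2=(2+o(1))\ln n$ so that the expert is flagged with probability at most $1/(2n)$. The final state records the flag and $a_T$.

For $\sigma=\pm1$, let $\pi^{L,\sigma}$ equal $\pi^L$, except that it adds $\sigma b$ to the first coordinate at flagged states. This gives at most $2K$ policies. In instance $(L,\sigma)$, failure means being flagged and having $\sigma a_{T,1}\le0$. The expert fails with probability at most $\bar\Phi(b)$, which is at most $p$ for large $b$.

With probability at least $1/2$, no demonstration is flagged. The law of the data restricted to this event does not depend on $(L,\sigma)$. Given the data, the law of a test rollout does not depend on $\sigma$, and a flagged rollout fails for at least one of the two signs.

The failure probability averaged over $(L,\sigma)$ is therefore at least a quarter of the left side of (7) at horizon $T-1$. This is at least $n^{-1/\gamma_{T-1}-o(1)}$, uniformly in $p>0$. ∎

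### A.8 Proof of Theorem 5.6

The difference $(We)_t-e_t$ is known before step $t$. So forecasting $We$ is equivalent to forecasting $e$, with the same errors. We may therefore replace each $L$ by $WL$ and assume that $W=I$.

*The forecaster.* Let $B^2=8\bar\Lambda\epsilon^{-1}\ln(T(2/\epsilon)^m)$. Each $L'\in\mathcal L$ proposes the projection of $[(I-L'^{-1})e]_t$ onto the ball of radius $B$. Let $\bar e_t$ be the projection of $e_t$ onto the ball of radius $B/\epsilon$. Our forecast $f_t$ is the exponentially weighted average of the proposals, with loss $\|\bar e_t-\cdot\|^2$ and rate $\eta=\epsilon^2/(8B^2)$.

If $\exp(-\eta\cdot\text{loss})$ is concave, exponential weights has cumulative loss at most $\eta^{-1}\ln K$ above that of each proposal sequence (Cesa-Bianchi & Lugosi, 2006, Sec. 3.3). Concavity holds here, because the squared distances are at most $4B^2/\epsilon^2=1/(2\eta)$.

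*A pathwise bound.* For the true filter, let $g=(L-I)u$, and let $b_t$ be its proposal. Replacing $\bar e_t$ by $e_t$ increases the loss difference between $f_t$ and $b_t$ by
$$2\langle e_t-\bar e_t,b_t-f_t\rangle\le4B(\|e_t\|-B/\epsilon)_+\le\epsilon\|e_t\|^2\,\mathbf 1\{\|e_t\|>B\}.$$
If $\|g_t\|\le B$, then $e_t-b_t=u_t$. Otherwise, $e_t-b_t$ lies on the segment between $u_t$ and $e_t$. With $S^*=\{t:\max(\|e_t\|,\|g_t\|)>B\}$, it follows that
$$\mathrm{Reg}\le\frac{\ln K}\eta+\sum_{t\in S^*}\Big(\epsilon\|e_t\|^2+\big(\|e_t\|^2-\|u_t\|^2\big)_+\Big).$$

For a fixed set $S$ of times, let $u^S$ be the projection of $u$ onto the row space of the map $u\mapsto(u_t,g_t)_{t\in S}$. Then $X_S=\|u^S\|^2$ is chi-squared with at most $2m|S|$ degrees of freedom. Replacing $u$ by $u^S$ preserves $u_t$, $g_t$ and $e_t$ for $t\in S$. Hence both $\sum_S\|e_t\|^2$ and $\sum_S\|g_t\|^2$ are at most $\bar\Lambda X_S$.

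For $S'\subseteq S$, let $E_{S'}$ be the coordinate projection onto the blocks in $S'$. Then
$$\sum_{t\in S'}(\|e_t\|^2-\|u_t\|^2)=\|(I+E_{S'}(L-I))u^S\|^2-X_S\le(\bar\Lambda-1)X_S.$$
Since $(1+\epsilon)\bar\Lambda-1\le(1-\epsilon)(\gamma-1)$, we conclude that
$$\mathrm{Reg}\le\frac{\ln K}\eta+(1-\epsilon)(\gamma-1)X_{S^*},\qquad |S^*|B^2\le2\bar\Lambda X_{S^*}. \tag{8}$$

*An exponential moment.* Sum over the possible values of $S^*$ and use the second part of (8):
$$\mathbb E\exp\Big(\frac{1-\epsilon}2X_{S^*}\Big)\le\sum_S\exp\Big(-\frac{\epsilon|S|B^2}{8\bar\Lambda}\Big)\,\mathbb E\exp\Big(\Big(\frac12-\frac\epsilon4\Big)X_S\Big)\le\sum_ST^{-|S|}\le3.$$
Here each inner expectation is at most $(2/\epsilon)^{m|S|}$.

By Hölder's inequality, Lemma 5.1 and (8),
$$Q(F)\le P_{\hat\mu}(F)^{1/\gamma}\Big(\mathbb E\exp\frac{\mathrm{Reg}}{2(\gamma-1)}\Big)^{1-1/\gamma}\le3\exp\Big(\frac{\ln K}{2\eta\gamma}\Big)P_{\hat\mu}(F)^{1/\gamma}.$$
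Substitute $\eta$ and $B$, and use $\bar\Lambda\le\gamma$. Jensen's inequality and Lemma 5.4 finish the proof. ∎

### A.9 Proof of Theorem 6.1

Let $\pi_E=0$. We first build a component with two states per step, *safe* and *risky*. It starts risky with a small absolute probability $p_0$ and consists of $\ell$ blocks of three steps.

Let $p_j$ be the probability that the expert starts block $j$ risky, and define $z_j$ by $(1-p_j)\bar\Phi(z_j)=p_j$. Block $j$ works as follows.

1. The state does not change.
2. Risky stays risky. Safe becomes risky exactly when $a/\sqrt2>z_j$.
3. Safe stays safe. Risky stays risky exactly when $a/\sqrt2\in[z_j/8,\,3z_j/8]$.

Let $X$ and $Y$ be the noises at steps 2 and 3, divided by $\sqrt2$. They are standard normal and independent of everything before the block. Moreover, $Y=X/2+Y'$, where $Y'\sim\mathcal N(0,3/4)$ is independent of $X$. Take $p_0$ small enough that $0<p_j\le p_0$ implies $z_j\ge\sqrt{\ln(1/p_j)}\ge2$.

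*The expert.* Before step 3, the risky state holds mass $p_j$ that was already risky and mass $p_j$ that has just arrived. To remain risky, the first part needs $Y\ge z_j/8$, and the second needs $Y'\le-z_j/8$. Hence
$$0<p_{j+1}\le2p_j\bar\Phi(z_j/8)\le p_j\exp(-z_j^2/128)\le p_j^{129/128}.$$

*The clone.* In the risky state at step 3, the clone commands $\sqrt2\,b_j$, where
$$b_j=\tfrac14\mathbb E[X\mid X>z_j]\in\Big[\frac{z_j}4,\ \frac{z_j}4+\frac1{4z_j}\Big].$$
It therefore stays risky whenever $|Y|\le z_j/16$. It leaves with probability at most $\exp(-z_j^2/512)\le p_j^{1/512}$. For small $p_0$, these probabilities sum over all $j$ to at most $1/2$. So the clone ends the component risky with probability at least $p_0/2$.

*Repetition.* Run $J=\lceil2/p_0\rceil$ components in series, with $\ell=\lfloor T/(3J)\rfloor$, and pad with idle steps. Ending a component risky leads to an absorbing crash state. Otherwise the next component starts afresh. By the independence noted above, the same calculations apply to each component.

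The expert crashes with probability at most $Jp_0^{(129/128)^\ell}$. The clone crashes with probability at least $1-(1-p_0/2)^J>1/2$. ∎

### A.10 Proof of Proposition 6.2

In both instances $a=u$, so the residuals of the two policies are $u_t\pm u_{t-1}$. These are centered and independent of $s_{t-1}=u_{\le t-2}$, which gives zero PRMSE.

Let failure mean that $|\sum_ta_t|$ or $|\sum_t(-1)^ta_t|$ exceeds $r\sqrt T$. The expert has $a=u$, and `ModIL` has $a=Lu$ with $\|L\|\le2$. The first two bounds follow.

By (2), running $\pi^{I-D}$ under $I+D$ gives $a=Gu$, where $G=I+2D+2D^2+\cdots$. Since $\mathbf 1^\top G\mathbf 1=T^2$, the sum $\sum_ta_t$ has standard deviation $\|G^\top\mathbf 1\|\ge T^{3/2}$. Failure thus has probability at least $2\bar\Phi(r/T)$. Conjugating by $\mathrm{diag}((-1)^t)$ gives the same bound for the other mismatch.

The data have the same law in both instances. On one of them, the learner returns the wrong policy with probability at least $1/2$. ∎

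### A.11 Proof of Theorem 6.3

As in A.8, we may forecast $x=(I-D)e$. Here $x_t=u_t-u_{t-h}$, with $h=H+1\in\{1,\dots,T\}$.

(a) Forecasting $\hat x=0$ gives $\gamma_T\le\max_h\|I-D^h\|^2\le4$.

For the lower bound, use noise supported on the first action coordinate. Choose a unit vector $(\alpha,\beta)$ with $\alpha^2+2\alpha\beta=(1+\sqrt5)/2$. Negate it if necessary so that $\alpha\hat x_1\le0$, which makes the first step's regret nonnegative when $u_1=\alpha$. Consider the forecasts along $x=(\alpha,0,\dots,0)$, a path that arises from $h=T$.

If $\sum_{t\ge2}\|\hat x_t\|^2\ge2$, the regret on this path is at least 2, and we are done. Otherwise, some $t\ge2$ has $\|\hat x_t\|^2\le2/(T-1)$. Take $h=t-1$, $u_1=\alpha$, $u_t=-\beta$, and all other innovations zero. The path is unchanged before $t$, and $x_t=-(\alpha+\beta)$. Step $t$ has regret at least
$$(\alpha+\beta)^2-\beta^2-O(T^{-1/2})=\tfrac{1+\sqrt5}{2}-O(T^{-1/2}),$$
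and every other step has nonnegative regret.

(b) Let $\ell=\lceil C_1\ln(2T/\delta)/m\rceil$. For $1\le j\le T-\ell$, the statistic
$$Y_j=\sum_{i=1}^\ell\langle x_i,x_{i+j}\rangle$$
is available after step $j+\ell$. Its mean is $-m\ell$ if $j=h$ and zero otherwise. Forecast zero until the first time that some $Y_j\le-m\ell/2$. From then on, use the exact forecast for the filter $I-D^j$.

Also let $Y_0=\sum_{h<t\le\min(h+\ell,T)}\|x_t\|^2$, which has mean at most $2m\ell$. Each of these at most $T$ statistics has the form $u^\top Au$, with $\|A\|\le4$ and $\mathrm{rank}(A)\le m\ell$. Thus $\|A\|_F^2\le16m\ell$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that, for an absolute constant $c>0$,
$$\Pr\big(|u^\top Au-\mathbb E\,u^\top Au|>y\big)\le2\exp\big(-c\min\{y^2/\|A\|_F^2,\ y/\|A\|\}\big).$$
For a large absolute $C_1$, all the statistics lie within $m\ell/3$ of their means with probability at least $1-\delta$.

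On that event the forecaster never selects a wrong filter, and it selects the right one after step $h+\ell$ if the episode lasts that long. Its error equals $u_t$ except when $h<t\le h+\ell$. Hence $\mathrm{Reg}\le Y_0\le3m\ell$. Lemmas 5.1 and 5.4 give
$$\mathbb E R\le\exp(3m\ell/2)\,q+\delta\le\exp(2m)\,(2T/\delta)^{3C_1/2}q+\delta.\qquad∎$$
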